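\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\X}{\mathcal X}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\x}{\mathbf x}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\eps}{\varepsilon}

\title{The Capacity of Noisy Subspace Clustering and Outlier Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy points from unknown $d$-dimensional subspaces of $\R^m$, $n$ points per subspace, mixed with Gaussian outliers. Heckel and B\"olcskei showed that thresholding inner products removes a number of outliers exponential in $m/d$. We ask how many outliers, and how many subspaces, any method can handle. When $n$ and $d$ grow proportionally, both answers are $e^{(C+o(1))m}$, where $C$ is an explicit difference of free entropies. It is positive at every noise level, even if $d$ is proportional to $m$ and $n<d$. Below this limit, inliers and outliers can be separated without error, whatever the orientations of the subspaces. Above it, a random subspace leaves no detectable trace in the data. Rules that inspect $o(d)$ points at a time achieve no positive exponent.
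\end{abstract}

\section{Introduction}

Consider $N$ points in $\R^m$. Some are noisy samples from $L$ unknown subspaces of dimension $d$, with $n$ samples per subspace, and the others are unstructured outliers. Subspace clustering asks us to discard the outliers and to group the other points by subspace; see \cite{vidal,lerman} for surveys. As $N$ grows with $n$ fixed, groups of unrelated points begin to look low-dimensional by chance. We want to know at which $N$ these groups drown out the true ones.

Without noise, and for $n>d$, this never happens, because unrelated points are almost surely in general position. With noise of total variance $\sigma^2$, Heckel and B\"olcskei \cite{hb13,hb15} proved that the outliers can be found by thresholding inner products if
\begin{equation}\label{eq:hb}
\log N\le \frac{c_1\,m}{d\,(1+\sigma^2)^2},
\end{equation}
with $c_1$ an absolute constant. The $\ell_1$ test of Soltanolkotabi and Cand\`es \cite[Thm.~1.3]{sc} has a guarantee for noiseless data that is also exponential in $m/d$. The clustering guarantees of \cite{hb13,hb15,sc,sec}, applied to random subspaces with $n$ proportional to $d$, require $\log N=O(m/d)$ or less. All of these results thus have $\log N=o(m)$ once $d\to\infty$. We know of no result that identifies the largest possible $\log N$, even in order of magnitude.

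Two lines of work in information theory come closest. Nokleby et al.\ \cite{nrc} bound the exponential number of subspaces that can be told apart when the subspaces are \emph{known}. Database alignment \cite{cmk} concerns the matching of correlated records across views. Wang and Hu \cite{wh} recently showed that multi-view matching is governed by the multivariate mutual information of Chan et al.\ \cite{chan}. Our data are not sorted into views, the group size diverges, outliers may dominate, and the relevant information quantity has to be evaluated.

\paragraph*{Contributions:}
We determine the critical value $C$ of $(\log N)/m$ in the model of \cite{hb13}, for $n$ proportional to $d$ and $d\to\infty$ at any speed up to linear in $m$. The threshold is all-or-nothing, and it is the same for clustering (Thm.~\ref{thm:cluster}) and for outlier detection (Thm.~\ref{thm:outlier}). It exceeds the exponent in \eqref{eq:hb} by a factor of order $d$. We also show that local rules, such as thresholding, cannot approach it (Thm.~\ref{thm:local}). Our schemes know $d$, $n$, and $\sigma$ and use exhaustive search. They establish the limit and are not meant to be practical.

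\paragraph*{Notation:}
Logarithms are natural, $h(\cdot)$ is differential entropy, and $H(\cdot)$ is the binary entropy function. We write $Q=\mathcal N(\mathbf 0,\bI/m)$, and $\MP_\gamma$ for the Marchenko--Pastur law of mean $1$ and variance $\gamma$. Data points are identified with their indices, and sets of points are ordered by index. A partition $\pi$ has $|\pi|$ blocks. The constants $c,K>0$ do not depend on $m$ and may change from line to line. All estimates are for $m$ sufficiently large.

\section{Problem statement and the clustering algorithm}

The data set consists of clusters $\X_1,\dots,\X_L$ of $n$ inliers each and of $N_0$ outliers, listed in uniformly random order, so that $N=nL+N_0$. As in \cite[Thm.~2]{hb13}, the outliers have law $Q$ and the points of $\X_l$ are of the form
\begin{equation}\label{eq:model}
\x=\frac{\bU^{(l)}\mathbf a+\mathbf e}{\sqrt{1+\sigma^2}} .
\end{equation}
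Here $\bU^{(l)}\in\R^{m\times d}$ has orthonormal columns, $\mathbf a$ is uniform on the unit sphere of $\R^d$, and $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\bI/m)$. All draws are independent. We call the subspaces \emph{random} if the $\bU^{(l)}$ are independent and Haar distributed. Throughout, $\sigma>0$ is fixed and
\[
m\to\infty,\qquad d\to\infty,\qquad d/m\to\delta\in[0,1),\qquad n/d\to\rho\in(0,\infty).
\]

For a set $J$ of $k$ vectors, let $\Lambda(J)$ be the density with respect to $Q^k$, evaluated at $J$, of $k$ inliers from one random subspace. Put $\Lambda(\emptyset)=1$, and $\Lambda(T|B)=\Lambda(T\cup B)/\Lambda(B)$ for disjoint $T,B$. For fixed $B$ and a set $T$ of outliers,
\begin{equation}\label{eq:meanone}
\E\,\Lambda(T|B)=1 .
\end{equation}
Let $\ell(B)=\log\Lambda(B)$ if $|B|\ge2$, and $\ell(B)=0$ if $|B|=1$. The algorithm has parameters $r_1,r_2,\eps$ and starts from groups that are costly to split.

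\begin{definition}\label{def:core}
A set $J$ of data points with $(1-\eps)n\le|J|\le n$ is a \emph{core} if every partition $\pi$ of $J$ satisfies
\[
\ell(J)-\sum_{B\in\pi}\ell(B)\ge(|\pi|-1)\,mr_2+\Delta(\pi).
\]
Here $\Delta(\pi)=n\sqrt m$ if all blocks have fewer than $(1-2\eps)n$ points, and $\Delta(\pi)=0$ otherwise.
\end{definition}

Apart from $\Delta$, this is a sample version of the partition criterion of \cite{chan}.

\medskip\noindent{\bf The clustering algorithm.}

{\bf Step 1:} Find all cores.

{\bf Step 2:} Let a core $J$ \emph{attract} a point $\x\notin J$ if $\Lambda(\x|B)\ge e^{mr_1}$ for some proper initial segment $B$ of $J$.

{\bf Step 3:} For each core, join all its points and all points it attracts to each other. Declare isolated points to be outliers, and output the other connected components as clusters.

\paragraph*{Choice of the parameters:}
Let $C=C(\delta,\rho)$ be the constant defined in the next section. Given a rate $0\le R<C$, fix $r_1,r_2$, and $\eps\in(0,1/4)$ with
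\begin{equation}\label{eq:param}
R<r_1<r_2<C(\delta,(1-\eps)\rho),\qquad 4\rho\delta H(2\eps)<r_1-R .
\end{equation}
This is possible by Prop.~\ref{prop:C}. Neither $L$ nor $N_0$ has to be known.

\section{Performance guarantees}

For $\delta=0$ define
\begin{equation}\label{eq:C0}
C(0,\rho)=\frac12\int\log\frac{1+\sigma^2}{\lambda+\sigma^2}\,\MP_\rho(d\lambda).
\end{equation}
For $\delta>0$ let $\alpha=\rho\delta$ and $\gamma=\min(\alpha,1/\alpha)$. By \cite{mp}, the Gram matrix of a cluster has a limiting eigenvalue law $\mu$. Its Stieltjes transform $g(z)=\int(\lambda-z)^{-1}\mu(d\lambda)$ solves
\[
z=-\frac1g+\frac{1+\delta\sigma^2}{1+\sigma^2+\rho(1+\delta\sigma^2)g}+\frac{(1-\delta)\sigma^2}{1+\sigma^2+\rho\delta\sigma^2g}.
\]
Put $\nu=\mu$ if $\alpha\le1$. If $\alpha>1$, let $\nu$ be the law of $\lambda/\alpha$ under $\mu$ conditioned on $\lambda>0$. With the free entropy functional
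\[
\Phi_\gamma(\tau)=\gamma\iint\log|\lambda-\lambda'|\,\tau(d\lambda)\tau(d\lambda')+(1-\gamma)\int\log\lambda\,\tau(d\lambda),
\]
define
\begin{equation}\label{eq:C}
C(\delta,\rho)=\tfrac12\big(\Phi_\gamma(\MP_\gamma)-\Phi_\gamma(\nu)\big).
\end{equation}
We also set $C(\delta,0)=0$. Let $D_k=\E\log\Lambda(J)$, where $J$ consists of $k$ inliers from one subspace. This does not depend on the subspace, since $\Lambda$ is rotation invariant.

\begin{proposition}\label{prop:C}
We have $D_n/(mn)\to C(\delta,\rho)$. The function $C(\delta,\cdot)$ is continuous and strictly increasing on $[0,\infty)$. With $\Gamma=\frac\delta2\log(1+\frac1{\delta\sigma^2})$, read as $0$ for $\delta=0$,
\begin{equation}\label{eq:bounds}
C(0,\rho)-\Gamma\ \le\ C(\delta,\rho)\ \le\ \tfrac12\log(1+\sigma^{-2})-\Gamma .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:cluster}
Let the subspaces be random, let $L\ge1$ and $N_0\ge0$ be arbitrary, and suppose that $(\log N)/m\to R\in[0,\infty)$.
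\begin{enumerate}
\item[i.] If $R<C$, then each $\X_l$ is one of the clusters output by the algorithm with probability at least $1-e^{-cd}$. The expected number of undetected outliers is at most $Le^{-cm}$.
\item[ii.] If $R>C$, then any procedure that lists at most $Ln^2$ pairs of points lists, in expectation, only $o(Ln^2)$ pairs that lie in a common cluster.
\end{enumerate}
\end{theorem}

The proofs are in the appendices. For $N_0=0$, the theorem says that $e^{(C+o(1))m}$ is the largest number of random subspaces that can be clustered. Part i allows an expected fraction $e^{-cd}$ of the clusters to be lost. If $\log L=o(d)$, the entire output is correct with probability tending to one.

\paragraph*{The low-noise case:}
Let $\delta=0$ and $\sigma\to0$ in \eqref{eq:C0}. For $\rho>1$, the capacity diverges like $(1-1/\rho)\log(1/\sigma)$, which reflects the linear dependencies within a cluster. For $\rho<1$ there are no such dependencies, and yet the capacity tends to the positive limit $\frac12+\frac{1-\rho}{2\rho}\log(1-\rho)$.

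\paragraph*{The high-noise case:}
As $\sigma\to\infty$, we have $C(0,\rho)\sim\rho/(4(1+\sigma^2)^2)$. The critical value of $\log N$ then behaves like
\[
\frac n4\cdot\frac{m}{d\,(1+\sigma^2)^2}.
\]
Thus \eqref{eq:hb} has the right dependence on $\sigma$, but it misses a factor of the order of the cluster size.

\paragraph*{Comparison with known subspaces:}
The upper bound in \eqref{eq:bounds} is the mutual information per dimension between a random subspace and one of its points. This is the quantity behind the converse of \cite{nrc} for known subspaces. The two bounds in \eqref{eq:bounds} meet as $\rho\to\infty$, so with many points per dimension it costs nothing not to know the subspaces. For $\delta=0$ the cost is exactly $\frac12\int\log(1+\lambda/\sigma^2)\,\MP_\rho(d\lambda)$, which is the per-user capacity of randomly spread CDMA \cite{vs}.

\section{Outlier detection}

Outliers can be removed at every rate below $C$ even when the subspaces are not random. They may intersect or coincide. Call a nonempty set $J$ of at most $n$ data points \emph{certified} if
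\[
\Lambda(T\,|\,J\setminus T)\ge e^{|T|mr_2}\quad\text{for all }T\subseteq J,
\]
and let $t=\lfloor\min(\eps n/3,\sqrt m)\rfloor$. To test a point $\x$, delete it from the data and proceed as follows, making all choices by a fixed rule.

{\bf Step 1:} Pick a maximal family of disjoint certified sets, and let $W$ be its union.

{\bf Step 2:} For each $t$-element set $T\subseteq W$ that lies in some certified set, pick one such set $J_T$. Add to a list the $t$ unions of $J_T\setminus T$ with a proper initial segment of $T$.

{\bf Step 3:} Declare $\x$ an inlier if and only if $\Lambda(\x|B)\ge e^{mr_1}$ for some $B$ on the list.

\begin{theorem}\label{thm:outlier}
Suppose that $\log L=o(\min(d,\sqrt m))$ and $(\log N_0)/m\to R\in[0,\infty)$.
\begin{enumerate}
\item[i.] If $R<C$, the scheme classifies all $N$ points correctly with probability $1-o(1)$, uniformly over all deterministic subspaces.
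\item[ii.] If $R>C$ and the subspaces are random, the law of the data is within $o(1)$ of $Q^N$ in total variation. Moreover, any procedure that selects one point selects an inlier with probability $o(1)$.
\end{enumerate}
\end{theorem}

Both of our schemes use $N^{O(n)}$ evaluations of $\Lambda$, which is $N^{O(\log N)}$ for $R>0$. It was observed in \cite{hb13} that a local criterion achieves nearly the same guarantees as the global criterion of sparse subspace clustering. For outlier detection at positive rates, locality does have a price. A \emph{rule of order $k$} is given by a measurable family $\mathcal A$ of nonempty sets of at most $k$ vectors. It accepts a point as an inlier if and only if the point lies in a subset of the data that belongs to $\mathcal A$. The rule of \cite{hb13} has order $2$.

\begin{theorem}\label{thm:local}
Let there be one random subspace. Suppose that $k/d\to\kappa\in[0,\infty)$ and $(\log N_0)/m\to R>C(\delta,\kappa)$. If a rule of order $k$ rejects all outliers with probability $1-o(1)$, then it also rejects all inliers with probability $1-o(1)$.
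\end{theorem}

Hence rules of order $o(d)$ achieve no positive rate. Since $C(\delta,\cdot)$ is strictly increasing, approaching the capacity requires order at least $(1-o(1))n$.

\section{Numerical results}

The integral in \eqref{eq:C0} was evaluated in \cite{vs}. With $w$ the smaller root of $w^2-(1+\rho+\sigma^2)w+\rho=0$,
\[
C(0,\rho)=\frac12\left[\frac w\rho-\log\Big(1-\frac w{1+\sigma^2}\Big)-\frac1\rho\log\Big(1+\frac{\rho-w}{\sigma^2}\Big)\right].
\]
The table lists values of this formula in nats per dimension. At $\sigma^2=1$, four points per subspace dimension give $45\%$ of the known-subspace limit, and sixteen give $75\%$.
\begin{center}
\begin{tabular}{l|ccccc}
&$\rho=1/2$&$\rho=1$&$\rho=4$&$\rho=16$&$\rho\to\infty$\\\hline
$\sigma^2=0.1$&0.116&0.255&0.751&1.041&1.199\\
$\sigma^2=1$&0.030&0.056&0.156&0.259&0.347\\
$\sigma^2=4$&0.005&0.009&0.029&0.062&0.112
\end{tabular}
\end{center}

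\section*{Appendix A: Proof of Prop.~\ref{prop:C}}

Write a cluster as $\bX=\bZ/\sqrt{1+\sigma^2}$, where $\bZ=\bU\bA+\bE\in\R^{m\times n}$ and $\bU$ is Haar distributed. Since $\E\|\bX\|_F^2=n$,
\begin{equation}\label{eq:Dh}
D_n=\frac{mn}2\log\frac{2\pi e(1+\sigma^2)}m-h(\bZ).
\end{equation}
We use the following consequence of \cite[Props.~1 and 2]{pw}. If $\bY,\bY'$ are independent of $\bE$ and $\E\|\bY\|_F^2=\E\|\bY'\|_F^2=n$, then
\begin{equation}\label{eq:pw}
|h(\bY+\bE)-h(\bY'+\bE)|\le Km\sqrt n\,\big(\E\|\bY-\bY'\|_F^2\big)^{1/2}.
\end{equation}
Rescale the columns of $\bA$ to obtain $\tilde\bA$ with i.i.d.\ $\mathcal N(0,1/d)$ entries and $\E\|\bA-\tilde\bA\|_F^2\le2n/d$. A tilde refers to the model with $\tilde\bA$ in place of $\bA$. By \eqref{eq:pw}, $D_n=\tilde D_n+o(mn)$.

\paragraph*{Step 1: The bounds, and the case $\delta=0$.}
Given $\bA$, each row of $\bZ$ has covariance $(\bA^T\bA+\sigma^2\bI)/m$. Therefore
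\[
h(\bZ|\bA)\le h_0:=\frac m2\,\E\log\det\frac{2\pi e(\bA^T\bA+\sigma^2\bI)}m .
\]
As $\bA$ and $\bU$ are independent, $I(\bA;\bZ)\le I(\bA;\bZ|\bU)\le\frac{nd}2\log(1+\frac m{d\sigma^2})$. Hence $h(\bZ)\le h_0+(\Gamma+o(1))mn$. The eigenvalue law of $\bA^T\bA$ has mean one and converges to $\MP_\rho$, so \eqref{eq:Dh} gives $\liminf D_n/(mn)\ge C(0,\rho)-\Gamma$.

Next, $h(\tilde\bZ)\ge h(\tilde\bZ|\bU)$, and the latter is a Gaussian entropy. This gives $\limsup D_n/(mn)\le\frac12\log(1+\sigma^{-2})-\Gamma$.

Finally, let $\bG\in\R^{m\times d}$ have i.i.d.\ $\mathcal N(0,1/m)$ entries and polar factor $\bU$. Then
\[
\E\|(\bG-\bU)\bA\|_F^2\le\frac nd\,\E\|\bG^T\bG-\bI\|_F^2=\frac{n(d+1)}m .
\]
Also $h(\bG\bA+\bE)\ge h(\bG\bA+\bE|\bA)=h_0$. For $\delta=0$, \eqref{eq:pw} therefore yields $h(\bZ)\ge h_0-o(mn)$, and $D_n/(mn)\to C(0,\rho)$ follows.

\paragraph*{Step 2: The case $\delta>0$.}
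For $\bX\in\R^{m\times n}$ with singular values $s_i$, $i\le\min(m,n)$, let $\nu_\bX$ be the empirical law of the numbers $ms_i^2/\max(m,n)$. Its mean is $\|\bX\|_F^2/n$. Hiai and Petz \cite{hp} proved that, under $Q^n$, $\nu_\bX$ satisfies a large deviation principle in the weak topology with speed $mn$ and good rate function
\[
\mathcal I(\tau)=\tfrac12\Big(\int\lambda\,\tau(d\lambda)-1+\Phi_\gamma(\MP_\gamma)-\Phi_\gamma(\tau)\Big),
\]
which vanishes only at $\MP_\gamma$. As $\nu$ has mean one, $\mathcal I(\nu)=C(\delta,\rho)$.

Let $\mathcal B_\eta$ be the open L\'evy ball of radius $\eta$ around $\nu$, and let
\[
\mathcal T_\eta=\{\bX:\ \nu_\bX\in\mathcal B_\eta,\ \|\bX\|_F^2\le(1+\eta)n\}.
\]
By \cite{mp}, $\PP[\tilde\bX\in\mathcal T_\eta]\to1$. If laws converge weakly to $\nu$ and their means have limit superior at most one, then the corresponding laws of $\sqrt\lambda$ converge in quadratic Wasserstein distance. So the vectors of singular values of any two matrices in $\mathcal T_\eta$ are within $\omega(\eta)\sqrt n$ of each other, where $\omega(\eta)\to0$ as $\eta\to0$.

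The law of $\tilde\bX$ is invariant under left and right orthogonal transformations, so $\tilde\Lambda$ depends only on the singular values. This law is also a mixture of centered Gaussians whose precision matrices have norm at most $Km$. Hence $\|\nabla\log\tilde\Lambda(\bX)\|_F\le Km\|\bX\|_F$, and $\log\tilde\Lambda$ varies by at most $K\omega(\eta)mn$ on $\mathcal T_\eta$. Since $|\log\tilde\Lambda(\mathbf 0)|\le Kmn$, we also have $|\log\tilde\Lambda(\bX)|\le Km(n+\|\bX\|_F^2)$. By Cauchy--Schwarz, the complement of $\mathcal T_\eta$ contributes $o(mn)$ to $\tilde D_n$. From $\int_{\mathcal T_\eta}\tilde\Lambda\,dQ^n\to1$ we obtain
\begin{equation}\label{eq:micro}
\big|\tilde D_n+\log Q^n(\mathcal T_\eta)\big|\le(K\omega(\eta)+o(1))\,mn .
\end{equation}
The large deviation upper bound and $\eta\to0$ give $\liminf\tilde D_n/(mn)\ge\mathcal I(\nu)$. In particular, $\mathcal I(\nu)<\infty$.

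For the reverse inequality we show that the norm constraint costs nothing. Let $Q'$ be the law of $\sqrt2\,\bX$ for $\bX\sim Q^n$, so that $dQ^n/dQ'=2^{mn/2}e^{-m\|\bX\|_F^2/4}$. Under $Q'$, the rate at $\nu$ is $\mathcal I(\nu)-\frac14+\frac12\log2$. For sufficiently small $\eta'<\eta$, a change of measure thus gives
\[
Q^n\big[\nu_\bX\in\mathcal B_{\eta'},\ \|\bX\|_F^2>(1+\eta)n\big]\le e^{-mn(\mathcal I(\nu)+\eta/8)} .
\]
On the other hand, $Q^n[\nu_\bX\in\mathcal B_{\eta'}]\ge e^{-mn(\mathcal I(\nu)+o(1))}$. The same lower bound therefore holds for $Q^n(\mathcal T_\eta)$, and \eqref{eq:micro} yields $D_n/(mn)\to\mathcal I(\nu)$.

\paragraph*{Step 3: Dependence on $\rho$.}
For $\rho>0$ we have $C(0,\rho)>0$ by Jensen's inequality. For $\delta>0$, the second moment of $\mu$ is $1+\alpha+\rho(1-\delta)/(1+\sigma^2)^2$, against $1+\alpha$ for a Gram matrix of outliers. So $\nu\ne\MP_\gamma$, and $C(\delta,\rho)>0$.

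For inliers $\x_i$ from one random subspace, $D_{k+1}-D_k=h(Q)-h(\x_{k+1}|\x_1,\dots,\x_k)$ is nondecreasing in $k$. Thus $D_k$ is convex and nonnegative with $D_0=0$, and
\begin{equation}\label{eq:convex}
\frac{D_k}k\le\frac{D_{k'}}{k'},\qquad D_k\le D_1+\frac{k-1}{k'-1}D_{k'}\qquad(1\le k\le k',\ k'\ge2).
\end{equation}

Now let $n\le m$, and let $\bY'\sim Q^n$ have Gram matrix $\mathbf W$. By rotation invariance, we can couple $\bU\bA=\mathbf V(\bA^T\bA)^{1/2}$ and $\bY'=\mathbf V\mathbf W^{1/2}$ through a common Haar matrix $\mathbf V\in\R^{m\times n}$. Convexity of relative entropy gives
\[
D_n\le\frac m{2\sigma^2}\E\|\bU\bA-\bY'\|_F^2\le\frac m{\sigma^2}\,\E\big[\|\bA^T\bA-\bI\|_F^2+\|\mathbf W-\bI\|_F^2\big]\le\frac{2mn^2}{\sigma^2d}.
\]
Hence $C(\delta,\rho)\to0$ as $\rho\to0$. The function $\rho\,C(\delta,\rho)=\lim D_n/(md)$ is convex, so $C(\delta,\cdot)$ is continuous and nondecreasing. Suppose it took the same value at $0<\rho<\rho'$. Convexity would then make it constant on $(0,\rho']$, and hence zero, which is a contradiction. \qed

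\section*{Appendix B: Auxiliary results}

Let $\beta=m\sqrt{1+\sigma^2}/\sigma^2$. By \eqref{eq:model}, for $\bX\in\R^{m\times k}$,
\begin{equation}\label{eq:LR}
\Lambda(\bX)=(1+\sigma^{-2})^{mk/2}\,e^{-m(\|\bX\|_F^2+k)/(2\sigma^2)}\ \E_\bY e^{\beta\langle\bX,\bY\rangle},
\end{equation}
where $\bY=\bU\bA$ has columns of unit norm.

\begin{lemma}\label{lem:sup}
We have $\Lambda(J)\le e^{K_0m|J|}$, with $K_0$ depending only on $\sigma$. For a single vector, $\Lambda(\x)\le m$.
\end{lemma}
\begin{proof}
For the first claim, use $\langle\bX,\bY\rangle\le\sqrt k\|\bX\|_F$ in \eqref{eq:LR} and maximize over $\|\bX\|_F$. For the second, let $\Lambda_s(\x)$ be the density with respect to $Q$ obtained when the noiseless point is uniform on the sphere of radius $s$ in $\R^m$. Then $\Lambda=\Lambda_1$. If $s$ is the norm of a draw from $Q$, then $\E_s\Lambda_s(\x)=1$. The moment generating function of a symmetric variable is nondecreasing on $[0,\infty)$, so $\Lambda_s\ge e^{-3/(2\sigma^2)}\Lambda_1$ for $s\in[1,1+1/m]$. This interval has probability at least $c/\sqrt m$. Hence $\Lambda(\x)\le K\sqrt m\le m$.
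\end{proof}

\begin{lemma}\label{lem:conc}
Let $T$ be a set of inliers from a fixed subspace. Let $f$ be $\log\Lambda(T|B)$ for a fixed set $B$, or $\sum_{B\in\pi}\log\Lambda(B)$ for a fixed partition $\pi$ of $T$. Then, uniformly in $B$, $\pi$, and the subspace,
\begin{equation}\label{eq:mgf}
\E\exp\big(\lambda\tfrac dm(f-\E f)\big)\le e^{K\lambda^2d|T|}\qquad(|\lambda|\le1/6).
\end{equation}
Consequently, $\PP[|f-\E f|\ge\eta mk]\le2e^{-cdk}$ for fixed $\eta>0$ and all $k\ge|T|$.
\end{lemma}
\begin{proof}
By \eqref{eq:LR}, up to an additive constant,
\[
f=\psi(\bX)-\frac{m\,(2\langle\bU\bA,\bE\rangle+\|\bE\|_F^2)}{2\sigma^2(1+\sigma^2)},
\]
where the gradient of $\psi$ in each column has norm at most $\beta$. So $\psi$ is $\beta\sqrt{|T|}$-Lipschitz. The law of $(\bA,\bE)$ is a product of spherical and Gaussian measures and satisfies a logarithmic Sobolev inequality with constant $K/d$. Herbst's argument \cite[Ch.~5]{ledoux} gives \eqref{eq:mgf} for the term $\psi$ and all $\lambda$. Next, $\langle\bU\bA,\bE\rangle\sim\mathcal N(0,|T|\sigma^2/m)$ and $m\|\bE\|_F^2/\sigma^2\sim\chi^2_{m|T|}$. As $d\le m$, the corresponding two terms satisfy \eqref{eq:mgf} for $|\lambda|\le1/2$. H\"older's inequality combines the three bounds, and Chernoff's bound gives the tail estimate.
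\end{proof}

\begin{lemma}\label{lem:typ}
Fix $\theta\in(0,1]$ and $\eta>0$. With probability at least $1-e^{-cdn}$, every subset $T$ of a given cluster and every partition $\pi$ of $T$ into blocks of size at most $\theta n$ satisfy
\begin{align}
|\log\Lambda(T)-D_{|T|}|&\le\eta mn,\label{eq:typ1}\\
\sum_{B\in\pi}\ell(B)&\le(|T|-|\pi|)\,m\,C(\delta,\theta\rho)+\eta mn.\label{eq:typ2}
\end{align}
\end{lemma}
\begin{proof}
Use \eqref{eq:convex} with $k'=\lfloor\theta n\rfloor$ and $D_1\le\log m$. The mean of the sum in \eqref{eq:typ2} is then at most $(|T|-|\pi|)mC(\delta,\theta\rho)+o(mn)$. Apply Lemma~\ref{lem:conc} with $k=n$, to $T$ and to the union of the blocks of size at least two. There are at most $(n+1)^n=e^{o(dn)}$ pairs $(T,\pi)$.
\end{proof}

Call a set $B$ \emph{good} for a subspace if $\E\log\Lambda(\x|B)\ge m(r_1+r_2)/2$, where $\x$ is a fresh inlier from that subspace and $B$ is held fixed. By Lemma~\ref{lem:conc}, a good set satisfies
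\begin{equation}\label{eq:good}
\PP\big[\Lambda(\x|B)<e^{mr_1}\big]\le e^{-cd}.
\end{equation}
We obtain good sets by an online-to-batch argument, in the spirit of \cite{ccg}.

\begin{lemma}\label{lem:online}
Fix a subspace and a set $B_0$. Let $T=\{\x_1,\dots,\x_k\}$ be fresh inliers, with $k$ larger than a constant, and let $B_i=B_0\cup\{\x_1,\dots,\x_i\}$. The probability that $\log\Lambda(T|B_0)\ge(k-1)mr_2$ while none of $B_0,\dots,B_{k-1}$ is good is at most $e^{-cdk}$.
\end{lemma}
\begin{proof}
We have $\log\Lambda(T|B_0)=\sum_i\log\Lambda(\x_i|B_{i-1})$. Let $\xi_i$ be the $i$th term minus its conditional mean given $B_{i-1}$. On the event in question, $\sum_i\xi_i\ge km(r_2-r_1)/4$. Applying \eqref{eq:mgf} conditionally $k$ times gives $\E\exp(\lambda\frac dm\sum_i\xi_i)\le e^{K\lambda^2dk}$. Chernoff's bound finishes the proof.
\end{proof}

The last lemma is a truncated second moment bound of the kind used in \cite{bi}.

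\begin{lemma}\label{lem:hide}
Let $(\mathbf w_1,\dots,\mathbf w_k)$ be random vectors, and let $\mathcal G$ be an event of probability $1-\eta$. Suppose that
\[
\PP[(\mathbf w_i)_{i\in S}\in\cdot\,,\ \mathcal G]\le b^{|S|}Q^{|S|}(\cdot)
\]
for every nonempty $S$. Place the vectors at uniformly random distinct positions in a list of length $M$, and fill the other positions with independent outliers. If $\zeta=k^2b/M\le1/2$, the list is within $\eta+2\sqrt\zeta$ of $Q^M$ in total variation. Moreover, no procedure that selects one position hits one of the $\mathbf w_i$ with probability larger than $\eta+2\sqrt\zeta$.
\end{lemma}
\begin{proof}
On $\mathcal G$, the list has a density $Z$ with respect to $Q^M$, of mean $1-\eta$. It is an average of one density for each placement. Two independent placements share $i$ positions with probability at most $(k^2/M)^i$. The product of their densities has $Q^M$-mean $(1-\eta)^2$ if $i=0$. If $i\ge1$ the mean is at most $b^i$, as one sees by first integrating out the unshared positions. Hence $\operatorname{Var}Z\le\sum_{i\ge1}\zeta^i\le2\zeta$, which gives the first claim.

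Let $Z_j$ be the contribution to $Z$ of the placements that use position $j$. Under $Q^M$ we have $\sum_j\E Z_j^2\le\sum_{i\ge1}i\zeta^i\le4\zeta$. A procedure succeeds with probability at most $\eta+\E\max_jZ_j\le\eta+2\sqrt\zeta$.
\end{proof}

\section*{Appendix C: Proof of Thm.~\ref{thm:cluster}}

A \emph{class} is a cluster or a single outlier. Given their positions, the classes are independent. Suppose the classes cut an index set $J$ into a partition $\pi$ with $s$ blocks. By Lemma~\ref{lem:sup}, the density of the points of $J$ with respect to $Q^{|J|}$ is at most
\begin{equation}\label{eq:dens}
m^s\exp\Big(\sum_{B\in\pi}\ell(B)\Big).
\end{equation}

\paragraph*{Step 1: Cores rarely mix classes.}
Let $R<C$. Since $\Lambda(J)$ has mean one under $Q^{|J|}$, Definition~\ref{def:core} and \eqref{eq:dens} give
\[
\PP[J\text{ is a core}]\le m^se^{-(s-1)mr_2-\Delta(\pi)}.
\]
Fix a class, and consider the sets $J$ that meet it and exactly $s-1\ge1$ other classes. These classes can be chosen in at most $N^{s-1}$ ways. Given the classes, there are at most $(n^2+1)^n\le e^{n\sqrt m}$ sets $J$. When $\Delta(\pi)>0$, the factor $e^{-\Delta(\pi)}$ cancels this count.

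When $\Delta(\pi)=0$, one block misses at most $2\eps n$ points of its cluster, and every other block has at most $2\eps n$ points. There are at most $sV^s$ such sets, where $V=e^{nH(2\eps)}$. By \eqref{eq:param}, $V^2\le e^{m(r_1-R)/2}$. Using $s\le2(s-1)$, the expected number of cores that meet the fixed class and another one is at most
\begin{equation}\label{eq:mixed}
\sum_{s=2}^n2n\,\big(Nm^2V^2e^{-mr_2}\big)^{s-1}\le e^{-cm}.
\end{equation}
The expected number of cores made of outliers only is at most $\sum_{s\ge(1-\eps)n}(Nm)^se^{-(s-1)mr_2}\le e^{-cm}$. Each cluster contains at most $V$ cores. The expected total number of cores is thus at most $2LV$.

\paragraph*{Step 2: Cores rarely attract foreign points.}
If $J$ does not meet the class of $\x$, then $\x$ is independent of $J$. Given $J$, it is attracted with probability at most $nme^{-mr_1}$, by \eqref{eq:meanone} and Lemma~\ref{lem:sup}.

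Fix $l$. The probability that a core disjoint from $\X_l$ attracts a point of $\X_l$ is at most $n\cdot2LV\cdot nme^{-mr_1}$. The probability that a core inside $\X_l$ attracts a point outside is at most $NV\cdot nme^{-mr_1}$. Both are at most $e^{-cm}$. Together with \eqref{eq:mixed}, this shows that no edge leaves $\X_l$, with probability at least $1-e^{-cm}$.

The expected number of outliers that lie in a core or are attracted by one is at most $n(L+1)e^{-cm}+N\cdot2LV\cdot nme^{-mr_1}$. This is at most $Le^{-cm}$ after decreasing $c$.

\paragraph*{Step 3: Each cluster is connected.}
Condition on $\bU^{(l)}$, fix $\x\in\X_l$, and let $T=\X_l\setminus\{\x\}$. Put
\[
F(B)=\ell(B)-(|B|-1)mr_2,\qquad C'=C(\delta,(1-\eps)\rho),\qquad\eta=(C-C')/4>0,
\]
and give a partition the score $\sum_BF(B)$. We work on the event of Lemma~\ref{lem:typ} for the subsets of $T$, with $\theta=1-\eps$. The one-block partition of $T$ scores at least $mn(C-r_2-2\eta)$. Since $C'>r_2$, every partition of $T$ whose blocks have size at most $(1-\eps)n$ scores at most $mn(C'-r_2+\eta)$, which is smaller by $\eta mn$.

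A partition of maximal score therefore has a block $J$ with $|J|>(1-\eps)n$. Splitting $J$ cannot raise the score. Splitting it into blocks of fewer than $(1-2\eps)n$ points lowers the score by at least $\eta mn\ge n\sqrt m$. So $J$ is a core.

Splitting $J$ into singletons shows that $\log\Lambda(J)\ge(|J|-1)mr_2$. Apply Lemma~\ref{lem:online} with $B_0=\emptyset$ to each of the at most $2^n$ possible sets $J$. With probability at least $1-e^{-cdn}$, the set $T$ then contains a core with a good proper initial segment. We can select both without looking at $\x$. By \eqref{eq:good}, this core attracts $\x$ with probability at least $1-e^{-cd}$.

Take a union bound over the $n=O(d)$ points $\x$. Any two cores inside $\X_l$ intersect, so $\X_l$ is connected with probability at least $1-e^{-cd}$. With Step 2, this proves part i.

\paragraph*{Step 4: The converse.}
Let $R>C$. We compare the truth with a sample from the posterior, as in the planting argument of \cite{ac}. An \emph{assignment} is a tuple $(J_1,\dots,J_L)$ of disjoint $n$-sets of indices. There are
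\[
M=\frac{N!}{N_0!\,(n!)^L}\ge\Big(\frac N{en}\Big)^{nL}
\]
assignments. Give each the weight $\prod_l\Lambda(J_l)$, and let $Z$ be the average weight. Then $Z$ is the density of the data with respect to $Q^N$, so $\PP[Z\le e^{-nL}]\le e^{-nL}$. With probability $1-o(1)$, the total weight thus satisfies
\begin{equation}\label{eq:total}
MZ\ge N^{nL}e^{-o(mnL)}.
\end{equation}

Fix $\theta\in(0,1)$, and then $\eta\in(0,\theta)$ with $(2+K_0)\eta<\theta^2(R-C)$. Call an $n$-set \emph{typical} if all its partitions satisfy $\sum_{B\in\pi}\ell(B)\le(n-|\pi|)mC+\eta mn$. Call it \emph{close} if it has at least $\theta n$ points in one true cluster. If $J$ meets $s$ classes, \eqref{eq:dens} gives
\[
\E\big[\Lambda(J)\,1\{J\text{ typical}\}\big]\le m^ne^{(n-s)mC+\eta mn}.
\]
There are at most $N^sn^{2n}$ such sets, and close sets have $n-s\ge\theta n-1$. By Markov's inequality, with probability $1-o(1)$,
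\[
\sum_{J\text{ typical}}\Lambda(J)\le N^ne^{2\eta mn},\qquad\sum_{J\text{ typical, close}}\Lambda(J)\le N^ne^{(2\eta-\theta(R-C))mn}.
\]
By Lemma~\ref{lem:sup}, the sum over atypical sets is at most $N^ne^{K_0mn}$. Consider the assignments with at most $\eta L$ atypical sets and at least $\theta L$ typical close sets. Ignoring disjointness, we bound their total weight by
\[
3^LN^{nL}\exp\big(((2+K_0)\eta-\theta^2(R-C))\,mnL\big).
\]
By \eqref{eq:total}, their posterior probability is $o(1)$.

Now draw an assignment from the posterior. Jointly with the data, it has the same law as the true assignment. By Lemma~\ref{lem:typ} and Markov's inequality, it has at most $\eta L$ atypical sets with probability $1-o(1)$. Hence it has at most $2\theta L$ close sets with probability $1-o(1)$. A set that is not close contains at most $\theta n^2/2$ pairs from a common cluster. As $\theta$ is arbitrary, the sampled and the true assignment have $o(Ln^2)$ pairs in common, in expectation.

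This expectation equals $\sum_{i<j}\E p_{ij}^2$, where $p_{ij}$ is the posterior probability that $i$ and $j$ share a cluster. By Cauchy--Schwarz, a list of at most $Ln^2$ pairs contains on average at most $(Ln^2\sum_{i<j}\E p_{ij}^2)^{1/2}=o(Ln^2)$ correct ones. \qed

\section*{Appendix D: Proofs of Thms.~\ref{thm:outlier} and \ref{thm:local}}

For Thm.~\ref{thm:outlier}.i the subspaces are fixed, so all points are independent given their positions. The list used to test $\x$ does not depend on $\x$. Withholding the tested point in this way is standard in exact recovery; see, e.g., \cite{hwx}.

\paragraph*{Step 1: All outliers are rejected.}
By \eqref{eq:meanone}, a given set that contains exactly $k$ outliers is certified with probability at most $e^{-kmr_2}$. Since $\sum_{k\ge1}(N_0e^{-mr_2})^k\to0$, every certified set contains an inlier, with probability $1-o(1)$. In that case $|W|\le n^2L$ in every run, and every list has length at most $t(n^2L)^t=e^{o(m)}$. By \eqref{eq:meanone}, the probability that some outlier is accepted by a list this short is at most $N_0e^{o(m)-mr_1}\to0$.

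\paragraph*{Step 2: Certified sets yield good sets.}
There are at most $M=(nL+1)^n$ sets of at most $n$ inliers. Let $u=\lfloor4\log M/(m(r_2-R))\rfloor$. The probability that some certified set has more than $u$ outliers is at most
\[
M\sum_{k>u}e^{-km(r_2-R)/2}\le2/M\to0 .
\]
The number of sets $B_0$ with at most $n$ inliers and at most $u$ outliers is at most $M(N_0+1)^u\le M^K$. Apply Lemma~\ref{lem:online} to each such $B_0$ and each $t$-subset $T$ of a cluster that is disjoint from $B_0$. The total failure probability is at most $M^{K+1}e^{-cdt}$, which tends to zero because $\log(nL+1)=o(t)$.

So the following holds with probability $1-o(1)$. Whenever the scheme processes a set $T\subseteq\X_l$, it lists a set that is good for the $l$th subspace.

\paragraph*{Step 3: All inliers are accepted.}
Let $G(J)=\log\Lambda(J)-|J|mr_2$. If $S$ is a subset of a cluster and $G(S)>0$, then a maximizer of $G$ over the subsets of $S$ is certified. With probability $1-o(1)$, \eqref{eq:typ1} holds in all clusters, for a fixed $\eta$ as small as we like. Let $\x\in\X_l$, and consider the run that tests $\x$.

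By \eqref{eq:param} and \eqref{eq:convex}, every $S\subseteq\X_l$ with $|S|\ge(1-\eps)n$ has $G(S)>0$. Since the family defining $W$ is maximal, fewer than $(1-\eps)n$ points of $\X_l\setminus\{\x\}$ lie outside $W$.

Next, $G(\X_l\setminus\{\x\})\ge mn(C-r_2-2\eta)$. Subsets of $\X_l$ with fewer than $(1-\eps/2)n$ points have $G\le mn((1-\eps/2)(C-r_2)+2\eta)$, which is smaller for small $\eta$. Hence $\X_l\setminus\{\x\}$ contains a certified set of at least $(1-\eps/2)n$ points. At least $\eps n/2\ge t$ of them lie in $W$, so the scheme processes some $T\subseteq\X_l$.

By Step 2, with probability $1-o(1)$ the list of every inlier contains a set that is good for its subspace. By \eqref{eq:good}, the probability that some inlier is rejected despite such a list is at most $nLe^{-cd}\to0$. This proves Thm.~\ref{thm:outlier}.i.

\paragraph*{Step 4: Proof of Thm.~\ref{thm:outlier}.ii.}
Fix $r\in(C,R)$, and consider one cluster. Let $\mathcal G$ be the event that $\Lambda(S)\le e^{|S|mr}$ for all its subsets $S$. By \eqref{eq:convex} and Lemma~\ref{lem:conc},
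\begin{equation}\label{eq:G}
1-\PP[\mathcal G]\le\sum_{i\ge1}2n^ie^{-cdi}\le e^{-cd/2}.
\end{equation}
The points of $S$ have density $\Lambda(S)$, so Lemma~\ref{lem:hide} applies with $k=n$, $b=e^{mr}$, and $M=N_0+n$. For $L=1$, both quantities in the theorem are therefore at most $e^{-cd}$.

Inserting further independent points at random positions neither increases total variation distance nor helps a procedure to find the first cluster. For general $L$, we can thus replace the clusters by outliers one at a time for the first claim, and take a union bound over $l$ for the second. Both give $Le^{-cd}\to0$. \qed

\paragraph*{Step 5: Proof of Thm.~\ref{thm:local}.}
Let $p$ be the probability that the data contain a member of $\mathcal A$. Let $p_0$ be the probability that the set $\mathcal O$ of outliers contains one. By assumption $p_0\to0$, and we must show that $p\to0$.

Fix $r\in(C(\delta,\kappa),R)$. Let $\mathcal G$ be the event that $\Lambda(S)\le e^{|S|mr}$ for all $S\subseteq\X_1$ with $|S|\le k$. By Prop.~\ref{prop:C} and \eqref{eq:convex}, $D_i/i\le m(C(\delta,\kappa)+o(1))$ for $i\le k$. So $\PP[\mathcal G]\to1$, as in \eqref{eq:G}.

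Condition on $\mathcal O$. Select a tuple of $\min(k,n)$ distinct inliers which, together with $\mathcal O$, contains a member of $\mathcal A$ whenever the full data set does. A union bound over the selected indices shows that this tuple satisfies the hypothesis of Lemma~\ref{lem:hide} with $b=ne^{mr}$. Take $M=\lceil N_0/m^2\rceil$, so that $\zeta\to0$. By the lemma, $\mathcal O$ together with $M$ fresh outliers contains a member of $\mathcal A$ with probability at least $p-o(1)$.

Delete $M$ of these $N_0+M$ outliers uniformly at random. A given member survives with probability at least $1-kM/N_0=1-o(1)$, and the remaining points have the law of $\mathcal O$. Hence $p_0\ge p-o(1)$. \qed

\end{document}
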